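# Convex network optimization under non-sparse inequality constraints: a quadratic threshold for the size of local reformulations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how many variables each of $n$ agents needs in order to express $m$ dense linear inequalities by constraints that are local on a connected graph. The consensus and constraint-mismatch reformulations of Cherukuri and Cortés use $n$ and $m+1$. We allow arbitrary convex local constraints and prove lower bounds that hold with high probability for inequalities with random sign coefficients. For $m=\lceil n^\alpha\rceil$ with fixed $\alpha>2$, no exact reformulation on any graph saves more than $(2/\alpha+o(1))n$ variables per agent over copying the whole state to a single neighborhood. Hence consensus is optimal up to a constant factor on graphs of bounded degree. The factor by which it can be improved on the worst graph tends to exactly three as $\alpha$ grows. The linear lower bound survives any bounded Hausdorff error, and so it also covers constraint sparsification. The exponent two is sharp: for $n\le m\le n^2$, exact reformulations on graphs of bounded degree need $\Omega(\sqrt m/\log^2 n)$ variables per agent, and $7\sqrt m$ suffice on the square grid.**

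## I. Introduction

Primal-dual and splitting methods become distributed algorithms once every constraint involves only an agent and its neighbors. A global constraint can always be brought to this form with auxiliary variables, which the agents must then store and transmit. Cherukuri and Cortés [1] give two such reformulations, for linear equalities and, with a minor change, for linear inequalities. With $n$ agents and $m$ constraints, the better of the two has $\min\{n,m+1\}$ variables per agent. For large $m$, they propose instead to sparsify the constraints and accept an error. Here we determine how far a better reformulation can go for inequalities, whose number may far exceed $n$.

*Literature review*

The designs in [2], [3] reduce the number of local variables when the coupling constraints have sparsity to exploit. The lower bounds in [4] concern the iterations of first-order methods, and not the size of a formulation. For linear constraints over finite fields, cut bounds on local realizations are studied in coding theory, see [5] and references therein.

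Our question is closest to the theory of extended formulations [6], [7]. The works [8], [9], [10] show that certain cones have no lift to a finite product of simple cones, and [10] covers arbitrary cones of small dimension. Their obstruction needs infinitely many extreme rays, so it does not apply to polytopes. The closest result on random polytopes is [11], which shows by a net argument that they are far from projections of polytopes with few facets. Lower bounds for products of small semidefinite cones appear in [12], [13]. The results in [11], [12], [13] restrict the type of the constraints, whereas a local constraint here is any convex set in up to a constant fraction of $n$ variables. We know of no earlier lower bound in this generality for polytopes with polynomially many facets.

We borrow the decomposition of slacks from [6], [7], the use of hypercontractivity on its terms from [13], [14], and the union bound over a net of formulations from [11].

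*Statement of contributions*

We start with two constructions. The first copies the state to one neighborhood. Its size is a graph parameter $\kappa(\mathcal G)\le\lceil n/3\rceil+1$. The second combines the two reformulations of [1] and has size at most $7\sqrt m$ on the square grid, for $n\le m\le n^2$.

Our main result is that the first construction is nearly optimal on every connected graph. For $\lceil n^\alpha\rceil$ random sign inequalities with $\alpha>2$, the least size of an exact convex local reformulation lies, with high probability, between $\kappa(\mathcal G)-(2/\alpha+o(1))n$ and $\kappa(\mathcal G)$. The key step tests each local constraint on a far Gaussian half-space inside the subspace that this constraint observes. This loses no logarithmic factor and yields the correct leading constant as $\alpha\to\infty$. It also handles reformulations with bounded error.

Finally, for $n\le m\le n^2$ random sign inequalities, we show that no graph of bounded degree improves on the second construction by more than a factor $O(\log^2n)$. Convex sets have infinitely many parameters, so they cannot be counted directly. We use a maximum-determinant completion to extract from each reformulation a family of subspaces with few parameters.

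*Organization*

Section II collects preliminaries and Section III states the problem. Section IV gives the constructions. Sections V and VI prove the lower bounds above and below the threshold $m=n^2$. Section VII concludes, and the Appendix contains the random matrix estimates.

## II. Preliminaries

This section fixes the notation and recalls the tools that we use.

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $(u;v)$ for stacked vectors or matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors and the spectral norm of matrices, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The orthogonal projector onto a subspace $V$ is $P_V$. The Hausdorff distance is $d(\cdot,\cdot)$. Logarithms are natural, and $\tilde O$ hides fixed powers of $\log n$. An event holds *with high probability* if its probability tends to one as $n\to\infty$. In asymptotic arguments $n$ is sufficiently large, and all estimates are uniform over graphs and reformulations.

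### B. Graph theory

Let $\mathcal G$ be a connected undirected graph on $[n]$ with maximum degree $\Delta$. The set $\overline{\mathcal N}_i$ consists of $i$ and its neighbors. A *route* from $j$ to a *hub* $h$ is a sequence of distinct vertices that starts at $j$, ends in $\overline{\mathcal N}_h$, and has consecutive terms at distance at most two. The *load* of a family of routes is the largest number of them that contain the same vertex.

Let $\kappa(\mathcal G,\nu)$ be the least load of routes from $\nu$ distinct vertices to a common hub, and let $\kappa(\mathcal G)=\kappa(\mathcal G,n)$. The routes end in at most $\Delta+1$ vertices, and each added route raises the load by at most one. Hence

$$\kappa(\mathcal G,\nu)\ge\max\Big\{\frac{\nu}{\Delta+1},\ \kappa(\mathcal G)-(n-\nu)\Big\}.\tag{1}$$

### C. Gaussian analysis

We follow [15]. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $p_0,p_1,\dots$ be the orthonormal Hermite polynomials. For unit vectors $u,u'$, the expectation $\mathbb E[p_t(u^\top\xi)p_{t'}(u'^\top\xi)]$ equals $(u^\top u')^t$ if $t=t'$, and zero otherwise.

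The component of degree $t$ of a square-integrable $g=g(\xi)$ is represented isometrically by a symmetric tensor $H_tg\in(\mathbb R^n)^{\otimes t}$. This tensor is linear in $g$ and satisfies
$$\langle H_tg,u^{\otimes t}\rangle=\mathbb E[g\,p_t(u^\top\xi)]\quad\text{for }\|u\|=1.$$
In particular, $H_1g=\mathbb E[g\xi]$. Nelson's hypercontractive inequality gives

$$\|H_tg\|\le(\log n)^{t/2}\|g\|_q,\qquad q=1+1/\log n.\tag{2}$$

## III. Problem statement

Consider $n$ agents that communicate over $\mathcal G$ and seek to solve

$$\underset{x}{\text{minimize}}\ \sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad Ax\le b,\quad \underline x\le x\le\overline x,\tag{3}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_1^\top,\dots,a_m^\top$. We denote the feasible set by $\mathcal F$.

A *convex system* in the variables $z=(x;y)\in\mathbb R^K$ consists of sets $J_1,\dots,J_N\subset[K]$ and arbitrary convex sets $\mathcal C_i\subset\mathbb R^{J_i}$. Its solution set, assumed nonempty, is
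$$\mathcal Z=\{z\mid z_{J_i}\in\mathcal C_i\text{ for all }i\in[N]\},$$
and its *arity* is $\max_i|J_i|$. Let $\Pi_x$ be the projection onto $x$. The system is an *exact reformulation* if $\Pi_x(\mathcal Z)=\mathcal F$. It is a *$\delta$-reformulation* if $d(\Pi_x(\mathcal Z),\mathcal F)\le\delta$. The objective function is left unchanged.

The system is *local* if each variable is owned by an agent, $x_i$ is owned by $i$, $N=n$, and $J_i$ consists of the variables owned by $\overline{\mathcal N}_i$. Its *size* is the largest number of variables owned by one agent. A local system of size $k$ has arity at most $(\Delta+1)k$.

Our objective is to determine the least size $k^*(\mathcal G,\mathcal F)$ of an exact local reformulation. By [1], $k^*\le\min\{n,m+1\}$. Our lower bounds allow the system to depend on all the constraint data. They use the following instance.

*Example 3.1: (Random sign inequalities):* Let the entries of $A$ be independent and uniform on $\{\pm1/\sqrt n\}$, and set
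$$\mathcal F_A=\{x\in[-1,1]^n\mid Ax\le\mathbf 1_m\}.$$
A translation makes the limits positive, as in [1]. In the information model of [1], an agent knows the rows in which its variable appears. Here, therefore, all agents know $A$, and the constructions below comply with that model. •

## IV. Exact formulations with few variables

Here we give the two constructions that our lower bounds will match.

### A. Reformulation using a hub

The idea is to keep only those copies of the state that are needed to bring it to one neighborhood.

*Proposition 4.1: (Exact reformulation using a hub):* For every feasible problem (3),
$$k^*(\mathcal G,\mathcal F)\le\kappa(\mathcal G)\le\lceil n/3\rceil+1.$$

*Proof:* Take $n$ routes of load $\kappa(\mathcal G)$. Each agent after $j$ on the route from $j$ owns a copy of $x_j$. Consecutive copies are required to agree, which is a local constraint because their owners lie in a common closed neighborhood. The hub imposes $Ax\le b$ on the last copies, and each agent imposes its own limits. This proves the first inequality.

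For the second, root a spanning tree at a centroid $h$, so that every branch at $h$ has at most $n/2$ vertices. In each branch, mark $\lceil n/3\rceil$ vertices, or all of them if there are fewer. At most two branches have more than $n/3$ vertices, so the branches contain at most $n/3$ unmarked vertices in total.

Route each marked vertex through its proper ancestors of odd depth, and every other vertex through its proper ancestors of even depth. Apart from its own route, a vertex of odd depth lies only on routes from marked vertices of its branch. A vertex of even depth lies only on routes from unmarked vertices of the branches. The bound follows. ■

### B. Reformulation combining consensus and partial sums

The next construction uses the familiar two-dimensional layout of matrix-vector multiplication. Partial sums play the role of the constraint-mismatch variables.

*Proposition 4.2: (Exact reformulation on the grid):* Let $\mathcal G$ be the $\ell\times\ell$ grid, $n=\ell^2$, and $n\le m\le n^2$. Then $k^*(\mathcal G,\mathcal F)\le7\sqrt m$ for every feasible problem (3).

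*Proof:* Let $s=\lfloor n/\sqrt m\rfloor\in[1,\ell]$. Copy $x_j$ over the vertical line through $j$ and over every horizontal line whose index is congruent to that of $j$ modulo $s$. These lines form a connected set, so consensus on it is local. Each agent owns at most $\ell+\ell\lceil\ell/s\rceil\le4\sqrt m$ such variables, including its decision variable.

Pack $\ell\lfloor\ell/s\rfloor\ge n/(2s)$ disjoint vertical segments of $s$ agents into the grid. Every segment holds a copy of every $x_j$. Distribute the rows of $A$ evenly among the segments, so that each receives at most $2\sqrt m+1$. A segment evaluates $a_r^\top x$ as a running sum, with one variable per agent, and its last agent imposes the bound $b_r$. The size is at most $6\sqrt m+1$. ■

## V. Lower bounds above the quadratic threshold

We first decompose each inequality into nonnegative local terms. We then show that some constraint must have large arity, and finally convert this fact into a family of routes.

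### A. Local certificates

Fix $A$ as in Example 3.1 and a $\delta$-reformulation of $\mathcal F_A$ with $N\le n^\beta$ constraints. Put $\lambda=1+\delta$. The next lemma adapts the factorization theorem of [6], [7].

*Lemma 5.1: (Decomposition of the inequalities):* For $r\in[m]$ and $i\in[N]$, there are $\theta_{ri}\in\mathbb R$ and $c_{ri}\in\mathbb R^K$, supported on $J_i$, such that
$$\sum_ic_{ri}=(a_r;0),\qquad\sum_i\theta_{ri}=\lambda,\qquad c_{ri}^\top z\le\theta_{ri}\ \text{ on }\mathcal Z.$$
There is also a continuous $\zeta:\mathcal F_A\to\mathcal Z$ with $\|\Pi_x\zeta(x)-x\|\le\lambda$. If the reformulation is exact, one can take $\Pi_x\zeta(x)=x$.

*Proof:* Let $\mathcal Z_i$ be the set of vectors that agree on $J_i$ with some point of $\mathcal Z$. Then $\mathcal Z=\bigcap_i\mathcal Z_i$. Linear maps preserve relative interiors [16, Theorem 6.6], so the sets $\mathcal Z_i$ have a common relative interior point. Under this condition, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [16, Corollary 16.4.1]. Thus there are $c_{ri}$ with sum $(a_r;0)$ such that
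$$\sum_i\sup_{\mathcal Z_i}c_{ri}^\top z=\sup_{\mathcal Z}a_r^\top x\le\lambda,$$
where we used $\|a_r\|=1$. Each supremum is finite, so $c_{ri}$ is supported on $J_i$. Take these suprema as the $\theta_{ri}$, and increase one of them if necessary.

For the last claim, choose a suitable point of $\mathcal Z$ for each vertex of $\mathcal F_A$, and interpolate affinely over a triangulation. ■

From here on, $\mathbb E$ refers to $\xi$, with $A$ fixed. Given $\sigma\in(0,1]$, let $\Omega=\{\sigma\xi\in\mathcal F_A\}$. Then

$$\mathbb P(\Omega^c)\le(m+2n)e^{-1/(2\sigma^2)}.\tag{4}$$

Define
$$X=\sigma\xi\mathbf 1_\Omega,\qquad Y=\Pi_x\zeta(X),\qquad g_{ri}=\theta_{ri}-c_{ri}^\top\zeta(X).$$
The $g_{ri}$ are nonnegative, and $\sum_ig_{ri}=\lambda-a_r^\top Y$ has $L^2$ norm at most $2\lambda+\sigma\le3\lambda$. For $q$ as in (2), Hölder's inequality and nonnegativity give
$$\sum_i\|g_{ri}\|_q\le N^{1-1/q}\Big\|\sum_ig_{ri}\Big\|_q\le3\lambda e^\beta.$$
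Consequently, for every row $r$,

$$\sum_i\|g_{ri}\|_2^2\le9\lambda^2,\qquad\sum_i\|H_tg_{ri}\|\le3\lambda e^\beta(\log n)^{t/2}.\tag{5}$$

### B. A constraint of large arity

The following result does not involve a graph.

*Theorem 5.2: (Lower bound on the arity):* Fix $\beta\ge1$, $\alpha>\beta+1$, $\delta\ge0$, and
$$0<\gamma<\frac{1-(\beta+1)/\alpha}{(1+\delta)^2}.$$
Let $m=\lceil n^\alpha\rceil$. With high probability, every $\delta$-reformulation of $\mathcal F_A$ with at most $n^\beta$ constraints has arity greater than $\gamma n$.

*Proof:* Put $\rho=\alpha-\beta-1$ and $T=\lceil6\alpha\rceil$. Choose $\gamma'>\gamma$ and $0<\varepsilon<\min\{1/10,\rho/2\}$ such that

$$\gamma'\lambda^2<\frac{\rho-\varepsilon}{\alpha+\varepsilon}.\tag{6}$$

Define $\sigma$ and $\tau$ by
$$\sigma^{-2}=2(\alpha+\varepsilon)\log n,\qquad\mathbb P(\xi_1\ge\tau)=n^{-(\rho-\varepsilon)}.$$
Then $\tau^2=(2+o(1))(\rho-\varepsilon)\log n$, so $\sigma^2\tau^2$ tends to the right-hand side of (6). By (4), $\mathbb P(\Omega^c)=O(n^{-\varepsilon})$.

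Assume that $A$ satisfies the conclusions of Lemmas A.1–A.3, and suppose that a $\delta$-reformulation with $N\le n^\beta$ has arity at most $\gamma n$.

*Step 1: typical rows.* Let $E_i\subset L^2$ be the span of the constant $1$ and the coordinates $\zeta_v(X)$, $v\in J_i$. This space contains $g_{ri}$ for every $r$, and $\dim E_i\le n$. Let $P_i$ be the projector onto $H_1(E_i)$. Its rank is at most $\gamma n$, since $H_1$ vanishes on constants. Put $U_{it}=P_i^{\otimes t}H_t(E_i)$. Call a row $r$ *typical* if

- (a) $\|P_ia_r\|^2\le\gamma'$ for all $i$;
- (b) $\|P_{U_{it}}a_r^{\otimes t}\|\le n^{-\varepsilon}$ for all $i$ and all $2\le t<T$;
- (c) $\|a_r^\top(Y-X)\|_2\le n^{-1/5}$.

By Lemmas A.2 and A.3, at most $N(n\log^2n+10Tn^{1+2\varepsilon})=o(m)$ rows violate (a) or (b). Lemma A.1 and Gershgorin's theorem give
$$\sum_r\|a_r^\top(Y-X)\|_2^2\le\lambda^2\|AA^\top\|\le\lambda^2(1+mn^{-1/2}\log n),$$
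so $o(m)$ rows violate (c). Thus at least $m/2$ rows are typical.

*Step 2: the half-space test.* Let $\mathcal I_i$ be the set of typical rows with $\|P_ia_r\|\ge\log^{-2}n$. For $r\in\mathcal I_i$, put $u_{ri}=P_ia_r/\|P_ia_r\|$. Expand
$$\varphi=n^{\rho-\varepsilon}\mathbf 1_{[\tau,\infty)}=\sum_{t\ge0}\varphi_tp_t,\qquad\psi=\sum_{t\ge T}\varphi_tp_t.$$
We have $\varphi_0=1$, $\varphi_1\ge\tau$, and $\sum_t\varphi_t^2=n^{\rho-\varepsilon}$. By (2), $|\varphi_t|\le e^\rho(\log n)^{t/2}$. Since $g_{ri}$ and $\varphi$ are nonnegative, for $r\in\mathcal I_i$ we get

$$0\le\mathbb E[g_{ri}\varphi(u_{ri}^\top\xi)]=\mathbb Eg_{ri}+\varphi_1u_{ri}^\top H_1g_{ri}+e_{ri}+e'_{ri},\tag{7}$$

where
$$e_{ri}=\sum_{t=2}^{T-1}\varphi_t\langle H_tg_{ri},u_{ri}^{\otimes t}\rangle,\qquad e'_{ri}=\mathbb E[g_{ri}\psi(u_{ri}^\top\xi)].$$
Set $e_{ri}=e'_{ri}=0$ for $r\notin\mathcal I_i$.

*Step 3: low degrees.* For $r\in\mathcal I_i$ and $2\le t<T$, property (b) gives
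$$|\langle H_tg_{ri},u_{ri}^{\otimes t}\rangle|=\frac{|\langle P_i^{\otimes t}H_tg_{ri},a_r^{\otimes t}\rangle|}{\|P_ia_r\|^t}\le n^{-\varepsilon}(\log n)^{2t}\|H_tg_{ri}\|.$$
By (5), $\sum_i|e_{ri}|=\tilde O(n^{-\varepsilon})$ for every $r$.

*Step 4: high degrees.* Fix $i$ and write $\psi_{ri}=\psi(u_{ri}^\top\xi)$. For $r,r'\in\mathcal I_i$,
$$|\mathbb E[\psi_{ri}\psi_{r'i}]|\le n^{\rho-\varepsilon}|u_{ri}^\top u_{r'i}|^T\le n^{\rho-\varepsilon}(\log n)^{2T}|u_{ri}^\top a_{r'}|^T.$$
By Lemma A.1, the Gram matrix of these functions has absolute row sums at most $\Lambda=3n^{\rho-\varepsilon}(\log n)^{2T}$. Its norm is therefore at most $\Lambda$. Summing over an orthonormal basis of $E_i$ gives
$$\sum_{r\in\mathcal I_i}\|P_{E_i}\psi_{ri}\|_2^2\le n\Lambda.$$
Since $g_{ri}\in E_i$, the Cauchy–Schwarz inequality and (5) yield
$$\sum_{r,i}|e'_{ri}|\le(Nn\Lambda)^{1/2}(9\lambda^2m)^{1/2}=\tilde O(mn^{-\varepsilon/2}).$$
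Hence some typical row $r$ satisfies $\sum_i(|e_{ri}|+|e'_{ri}|)=o(1)$. Fix this row.

*Step 5: comparison.* Consider
$$S=-\sum_ia_r^\top H_1g_{ri}=\mathbb E[(a_r^\top\xi)(a_r^\top Y)].$$
By (c) and the Cauchy–Schwarz inequality,
$$S\ge\sigma-\sigma\sqrt{3\mathbb P(\Omega^c)}-n^{-1/5}=(1-o(1))\sigma.$$

To bound $S$ from above, recall that $H_1g_{ri}$ lies in the range of $P_i$. By (5), the indices $i$ with $r\notin\mathcal I_i$ contribute $O(\log^{-3/2}n)=o(\sigma)$ in total. For every other index, (a) and (7) give
$$-a_r^\top H_1g_{ri}=-\|P_ia_r\|\,u_{ri}^\top H_1g_{ri}\le\frac{\sqrt{\gamma'}}{\tau}\big(\mathbb Eg_{ri}+|e_{ri}|+|e'_{ri}|\big).$$
Moreover, $\sum_i\mathbb Eg_{ri}\le\lambda+\sigma+n^{-1/5}=\lambda+o(1)$. Combining the two bounds on $S$, we obtain
$$(1-o(1))\sigma\tau\le\sqrt{\gamma'}\,(\lambda+o(1)).$$
This contradicts (6) for large $n$. ■

### C. Near-optimality of the hub reformulation

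We are now ready to state the main result.

*Theorem 5.3: (Lower bound on every network):* Fix $\alpha>2$, $\delta\ge0$, and $0<\gamma<(1-2/\alpha)/(1+\delta)^2$. Let $m=\lceil n^\alpha\rceil$. With high probability, for all connected graphs $\mathcal G$ on $[n]$, every local $\delta$-reformulation of $\mathcal F_A$ has size at least
$$\kappa(\mathcal G,\lceil\gamma n\rceil)\ge\frac{\gamma n}{\Delta+1}.$$
In particular, for every fixed $\varepsilon>0$, with high probability all connected graphs satisfy

$$\kappa(\mathcal G)-\Big(\frac2\alpha+\varepsilon\Big)n\le k^*(\mathcal G,\mathcal F_A)\le\kappa(\mathcal G).\tag{8}$$

*Proof:* Assume the conclusion of Theorem 5.2 with $\beta=1$. Put $\nu=\lceil\gamma n\rceil$, and suppose that a local $\delta$-reformulation has size $k<\kappa(\mathcal G,\nu)$.

For a set $S\subset[n]$ of constraints, let $B(S)$ be the set of variables that occur in a constraint of $S$ and either are decision variables or also occur in a constraint outside $S$. Call $S$ *narrow* if $|B(S)|<\nu$.

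We claim that every $h\in[n]$ lies in a narrow set. Join two variables if they occur in a common constraint. Suppose that this graph has $\nu$ vertex-disjoint paths from the decision variables to $J_h$. Replace each variable by its owner and erase loops. This gives routes from $\nu$ distinct agents to $h$ with load at most $k$, which is impossible.

By Menger's theorem, a set $M$ of fewer than $\nu$ variables therefore meets every path from the decision variables to $J_h$. Let $R$ be the set of variables reachable from $J_h\setminus M$ while avoiding $M$, and let
$$S=\{h\}\cup\{i\mid J_i\cap R\ne\emptyset\}.$$
The constraints of $S$ involve only variables in $R\cup M$. The variables in $R$ are auxiliary and occur only in constraints of $S$. Hence $B(S)\subset M$, which proves the claim.

Next, checking one variable at a time shows that
$$|B(S\setminus S')|+|B(S'\setminus S)|\le|B(S)|+|B(S')|.$$
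Take a cover of $[n]$ by narrow sets with least total cardinality. If two members $S,S'$ intersected, one of $S\setminus S'$ and $S'\setminus S$ would be narrow, and the cover could be made smaller. The cover is thus a partition.

For each part $S$, intersect its constraints and project the result onto the variables $B(S)$. The eliminated variables are auxiliary and occur in no other part, so $\Pi_x(\mathcal Z)$ is unchanged. We obtain a $\delta$-reformulation with at most $n$ convex constraints and arity at most $\nu-1<\gamma n$, contradicting Theorem 5.2.

The remaining claims follow from (1) and Proposition 4.1, taking $\delta=0$ and $\gamma$ close to $1-2/\alpha$ for (8). ■

*Remark 5.4: (Sharp constants):* Since $\kappa(\mathcal G)\ge n/(\Delta+1)$, the two sides of (8) have ratio at least $1-(\Delta+1)(2/\alpha+\varepsilon)$. On graphs of bounded degree, polynomially many inequalities therefore make the hub reformulation optimal within any prescribed factor greater than one. On the path, with high probability,
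$$\Big(1-\frac2\alpha-\varepsilon\Big)\frac n3\le k^*(\mathcal G,\mathcal F_A)\le\Big\lceil\frac n3\Big\rceil+1.$$
So the $n$ variables of the consensus reformulation can always be reduced by a factor asymptotic to three. No larger factor is valid for all graphs and all polynomial numbers of inequalities. •

*Remark 5.5: (Constraint sparsification):* Consider any local system whose projection $\mathcal Q=\Pi_x(\mathcal Z)$ is closed. It may result, for instance, from zeroing or altering entries of $A$ and then adding auxiliary variables. Suppose that, for each cost $\|x-x_0\|^2$ as in [1, Proposition 5.2], the optimizers over $\mathcal F_A$ and $\mathcal Q$ are within distance $\delta$. Taking $x_0\in\mathcal F_A\cup\mathcal Q$ shows that $d(\mathcal F_A,\mathcal Q)\le\delta$, so Theorem 5.3 applies. For $\alpha>2$ and bounded degree, a bounded worst-case optimizer error thus requires size $\Omega(n)$ with high probability. The theorem does not quantify errors that grow with $n$. •

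## VI. Lower bounds below the quadratic threshold

Here we show that Proposition 4.2 is optimal up to a factor $O(\log^2n)$. We use the following form of Warren's bound [17], [18]: $L$ real polynomials of degree at most $d$ in $p\le L$ variables take at most $(CdL/p)^p$ sign patterns in $\{-,0,+\}^L$, where $C$ is absolute. The completion in Step 1 is Dempster's covariance selection [19].

*Theorem 6.1: (Square-root lower bound):* There is an absolute $c>0$ such that, for $n\le m\le n^2$, the following holds with high probability. Every exact reformulation of $\mathcal F_A$ with at most $n$ constraints has arity at least $c\sqrt m/\log^2n$. Consequently, all connected graphs satisfy
$$k^*(\mathcal G,\mathcal F_A)\ge\frac{c\sqrt m}{(\Delta+1)\log^2n}.$$

*Proof:* Let $D=\lfloor c\sqrt m/\log^2n\rfloor$. We may assume $D\ge1$. Suppose that an exact reformulation has arity at most $D$. After repeating constraints and deleting unused auxiliary variables, we have $N=n$ and $K\le2nD$.

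*Step 1: extracting subspaces.* Apply Section V-A with $\beta=\lambda=1$, $Y=X$, and $\sigma^{-2}=6\log n$. Then $\mathbb P(\Omega^c)\le3/n$. Put
$$\Gamma=\sigma^{-1}\mathbb E[\zeta(X)\xi^\top]\in\mathbb R^{K\times n}.$$
The top $n\times n$ block of $\Gamma$ is $\mathbb E[\xi\xi^\top\mathbf 1_\Omega]$, which is within $\sqrt{3\mathbb P(\Omega^c)}\le1/2$ of $I$. Since $\Gamma^\top c_{ri}=-\sigma^{-1}H_1g_{ri}$, (5) gives $\sum_i\|\Gamma^\top c_{ri}\|\le20\log n$. Adding a small positive multiple of $I$ to $\Gamma\Gamma^\top$, we obtain $\Sigma\succ0$ such that

$$\Sigma_{xx}\succeq I/4,\qquad\sum_i(c_{ri}^\top\Sigma c_{ri})^{1/2}\le21\log n\quad\text{for all }r.\tag{9}$$

These conditions involve only the blocks $[n]\times[n]$ and $J_i\times J_i$. The blocks cover the diagonal, so the positive semidefinite matrices that agree with $\Sigma$ on them form a compact set. Replace $\Sigma$ by a member of largest determinant. It is positive definite, and stationarity of $\log\det$ shows that $\Theta=\Sigma^{-1}$ vanishes outside the blocks. Define

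$$W=(I;\,-\Theta_{yy}^{-1}\Theta_{yx})\in\mathbb R^{K\times n}.\tag{10}$$

Block inversion gives
$$\Sigma=W\Sigma_{xx}W^\top+\operatorname{diag}(0,\Theta_{yy}^{-1})\succeq WW^\top/4.$$
By (9) and Lemma 5.1,
$$\sum_i\|W^\top c_{ri}\|\le42\log n,\qquad\sum_iW^\top c_{ri}=a_r.$$
Let $P_i$ now denote the projector onto the span of the rows of $W$ indexed by $J_i$. It has rank at most $D$, and its range contains $W^\top c_{ri}$. Taking the inner product of the last identity with $a_r$ yields

$$\max_i\|P_ia_r\|\ge\frac1{42\log n}\quad\text{for all }r.\tag{11}$$

*Step 2: a small net.* Call $(P_1,\dots,P_n)$ *admissible* if it arises through (10) from the following data: some $K\le2nD$, some sets $J_i$ of size at most $D$, and some $\Theta\succ0$ whose blocks $\Theta_{yy},\Theta_{yx}$ vanish outside $\bigcup_iJ_i\times J_i$. This notion does not depend on $A$.

There are $n^{O(nD)}$ choices of $K$ and the $J_i$. For each choice, $W$ depends on at most $nD^2$ parameters, and the entries of $\det(\Theta_{yy})W$ are polynomials of degree at most $K$ in them. Let $M_i$ consist of the rows of this matrix indexed by $J_i$. For $\omega>0$, put
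$$Q_i=M_i^\top(M_iM_i^\top+\omega I)^{-1}M_i.$$
Then $Q_i\to P_i$ as $\omega\to0$. For each admissible tuple, fix parameters and an $\omega$ such that $\|Q_i-P_i\|\le1/n$ for all $i$.

The $n^3$ entries of the $Q_i$ lie in $[-1,1]$. They are ratios of polynomials of degree $n^{O(1)}$ in at most $nD^2+1$ variables, with positive denominators. Compare each entry with each multiple of $n^{-2}$ in $[-1,1]$. By Warren's bound, these comparisons have $n^{O(nD^2)}$ joint outcomes. Two admissible tuples with the same outcome satisfy $\|P_i-P_i'\|\le3/n$ for all $i$. Hence the admissible tuples have a $3/n$-net with $n^{O(nD^2)}$ elements.

*Step 3: union bound.* By (11), some element of the net satisfies $\max_i\|P_ia_r\|\ge1/(50\log n)$ for all $r$. For a fixed element and a single row, (A.1) with $s=1/4$ bounds the probability of this inequality by
$$n\,2^{D/2}\exp\Big(-\frac n{10^4\log^2n}\Big)\le\exp\Big(-\frac n{2\cdot10^4\log^2n}\Big).$$
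Here we used $D\le cn/\log^2n$ and took $c$ small. The rows are independent, so the supposed reformulation exists with probability at most
$$\exp\Big(O(nD^2\log n)-\frac{mn}{2\cdot10^4\log^2n}\Big).$$
This tends to zero because $D^2\le c^2m/\log^4n$. ■

*Example 6.2: (The threshold on the grid):* Let $\mathcal G$ be the square grid and $m=\lceil n^\alpha\rceil$. With high probability, $k^*(\mathcal G,\mathcal F_A)=n^{\alpha/2+o(1)}$ for $1\le\alpha\le2$, and $k^*(\mathcal G,\mathcal F_A)=\Theta(n)$ for $\alpha>2$. In particular, the exponent two in Theorem 5.3 cannot be lowered. •

## VII. Conclusions

We have bounded the size of convex local reformulations of random sign inequalities. With $n^\alpha$ inequalities and $\alpha>2$, graphs of bounded degree need a linear number of variables per agent, even when a bounded error is allowed. As $\alpha$ grows, the least exact size on every connected graph approaches the cost of gathering the state at a hub, up to a vanishing fraction of $n$. For $n\le m\le n^2$, the best size over graphs of bounded degree is $\sqrt m$ up to a factor $O(\log^2n)$. It remains open to remove this factor, to find the exact leading constant for each fixed $\alpha>2$, and to obtain the same bounds for explicit matrices.

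## References

[1] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] S. A. Alghunaim, K. Yuan, and A. H. Sayed, "A proximal diffusion strategy for multi-agent optimization with sparse affine constraints," arXiv:1810.02124.

[3] M. Bianchi and S. Grammatico, "Estimation Network Design framework for efficient distributed optimization," arXiv:2404.15273.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[5] N. Kashyap, "Constraint complexity of realizations of linear codes on arbitrary graphs," arXiv:0805.2199.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, 1991.

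[7] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, 2013.

[8] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming*, vol. 175, 2019.

[9] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM Journal on Applied Algebra and Geometry*, vol. 3, 2019.

[10] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," arXiv:1902.06401.

[11] A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann, "On approximation by projections of polytopes with few facets," arXiv:1209.6281.

[12] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," arXiv:1311.2571.

[13] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080.

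[14] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Mathematics of Operations Research*, vol. 46, 2021.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

[18] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Comptes Rendus de l'Académie des Sciences*, vol. 316, 1993.

[19] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[20] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri-Rao products," preprint, 2019.

[21] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Mathematical Journal*, vol. 159, 2011.

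[22] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

## Appendix

This appendix contains the estimates used in Theorems 5.2 and 6.1. Throughout, $A$ is as in Example 3.1, with $m\le\lceil n^\alpha\rceil$ for a fixed $\alpha\ge2$. Probabilities now refer to $A$.

*Lemma A.1:* With high probability, $|a_r^\top a_{r'}|\le n^{-1/2}\log n$ for all $r\ne r'$, and $\sum_r|u^\top a_r|^t\le3$ for all unit vectors $u$ and all $t\ge6\alpha$.

*Proof:* By Hoeffding's inequality, the first claim fails with probability at most $2m^2e^{-(\log^2n)/2}$. Assume that it holds. By Gershgorin's theorem, any set of at most $3n^{2/5}$ rows has a Gram matrix of norm at most two, so $\sum(u^\top a_r)^2\le2$ over such a set. It follows that fewer than $3n^{2/5}$ rows satisfy $|u^\top a_r|>n^{-1/5}$, and that they contribute at most two to the sum in the statement. The other rows contribute at most $mn^{-t/5}\le1$. ■

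For a fixed projector $P$ of rank at most $D$ and $0<s<1/2$, the inequality $\cosh v\le e^{v^2/2}$ gives

$$\mathbb E\,e^{sn\|Pa_r\|^2}=\mathbb E_\xi\mathbb E_{a_r}e^{\sqrt{2sn}\,\xi^\top Pa_r}\le\mathbb E_\xi e^{s\|P\xi\|^2}\le(1-2s)^{-D/2}.\tag{A.1}$$

*Lemma A.2:* Fix $0<\gamma<\gamma'$. With high probability, for every projector $P$ of rank at most $\gamma n$, at most $n\log^2n$ rows satisfy $\|Pa_r\|^2>\gamma'$.

*Proof:* For fixed $P$, (A.1) with a small $s$ gives $\mathbb P(\|Pa_r\|^2>(\gamma+\gamma')/2)\le e^{-c'n}$, where $c'>0$ depends only on $\gamma$ and $\gamma'$. Divide $[-1,1]^{n\times n}$ into cubes of side $n^{-2}$, and select one such projector from each cube that contains any. This gives a $1/n$-net with $n^{O(n^2)}$ elements. With $L=\lceil n\log^2n\rceil$, the failure probability is at most $n^{O(n^2)}m^Le^{-c'nL}=o(1)$. ■

The last lemma rests on a restricted isometry estimate for tensor squares. Estimates of this kind are known [20]. We prove the version that we need by the level-set argument of [21].

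*Lemma A.3:* With high probability, for every $t\ge2$, every $\eta\in[n^{-1/10},1]$, and every subspace $U\subset(\mathbb R^n)^{\otimes t}$ of dimension at most $n$, at most $10n/\eta^2$ rows satisfy $\|P_Ua_r^{\otimes t}\|>\eta$.

*Proof:* Define the tensors $w_r=a_r^{\otimes t}$ for $t\ge3$, and $w_r=a_r^{\otimes2}-I/n$ for $t=2$. In both cases, $\|w_r-a_r^{\otimes t}\|\le n^{-1/2}\le\eta/2$.

It suffices to show that any set of at most $n^{5/4}$ of the $w_r$ has a Gram matrix of norm at most two. Indeed, if $L=\lceil9n/\eta^2\rceil\le n^{5/4}$ rows satisfied the inequality in the statement, summing over them would give
$$9n/4\le L\eta^2/4<\sum_r\|P_Uw_r\|^2\le2n.$$
For $t\ge3$, the bound on the Gram matrix follows from Lemma A.1 and Gershgorin's theorem.

Let $t=2$, and write $w_S=\sum_{r\in S}w_r$. The Hanson–Wright inequality [22] states that, for a vector $v$ of independent uniform signs and a fixed matrix $B$,
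$$\mathbb P(|v^\top Bv-\operatorname{tr}B|>s)\le2\exp\big(-c_0\min\{s^2/\|B\|_F^2,\ s/\|B\|\}\big),$$
where $c_0>0$ is absolute and $\|\cdot\|_F$ is the Frobenius norm. Take disjoint sets with $1\le|S'|\le|S|=j$, and condition on the rows in $S'$. Apply the inequality to the block-diagonal matrix with $j$ blocks $w_{S'}/n$. Except with probability $2e^{-c_0j\log^2n}$,
$$|\langle w_S,w_{S'}\rangle|\le\frac{j\log^2n}{n}\|w_{S'}\|.$$
There are at most $m^{3j}$ such pairs for each $j$, so with high probability this holds for all of them.

By Lemma A.1, $|\langle w_r,w_{r'}\rangle|\le(\log^2n)/n$ for $r\ne r'$. Hence $\|w_{S'}\|^2\le2|S'|n^{1/4}\log^2n$ whenever $|S'|\le n^{5/4}$. For all disjoint sets of size at most $n^{5/4}$, we conclude that

$$|\langle w_S,w_{S'}\rangle|\le n^{-1/5}\sqrt{|S||S'|}.\tag{A.2}$$

Now let $y\in\mathbb R^m$ have norm at most one and at most $n^{5/4}$ nonzero entries. Write
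$$y=\int_0^\infty\big(\mathbf 1_{\{y>s\}}-\mathbf 1_{\{y<-s\}}\big)\,ds.$$
If $y_{(1)}\ge y_{(2)}\ge\cdots$ are its positive entries, then
$$\int_0^\infty|\{y>s\}|^{1/2}ds=\sum_jy_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le n^{5/4}}\frac1j\Big)^{1/2}\le\frac32\sqrt{\log n}.$$
The same holds for the negative entries. For two such vectors $y,y'$ with disjoint supports, integrating (A.2) gives
$$\Big|\Big\langle\sum_ry_rw_r,\sum_ry'_rw_r\Big\rangle\Big|\le9n^{-1/5}\log n.$$

Finally, split the support of $y$ uniformly at random into two parts. The sum $\sum_{r\ne r'}y_ry_{r'}\langle w_r,w_{r'}\rangle$ is four times the expectation of the resulting inner product. Since $\|w_r\|\le1$, the Gram matrix has norm at most $1+36n^{-1/5}\log n\le2$. ■
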